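# LINEAR INTERVAL INEQUALITIES WITHOUT DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a bisection proof of the theorem of Rohn and Kreslová: if a finite system of linear inequalities is solvable for every choice of its data from prescribed compact intervals, then one vector solves it for all choices. The proof is self-contained and uses neither the Farkas lemma nor a separation theorem.

## 1 Introduction

This note concerns a system of linear interval inequalities

$$A^I x \le b^I, \tag{1}$$

given by a real $m\times n$ interval matrix $A^I=\{A;\ \underline A\le A\le \overline A\}$ and an interval vector $b^I=\{b;\ \underline b\le b\le \overline b\}$. All inequalities, including strict ones, are meant entrywise. In the terminology of [9], the system (1) is

1. *weakly solvable* if every system $Ax\le b$ with $A\in A^I$, $b\in b^I$ has a solution;

2. *strongly solvable* if a single vector, called a *strong solution*, solves all these systems.

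Rohn and Kreslová [9] proved that the two properties are equivalent. They describe the strong solutions by a linear system in $2n$ nonnegative variables, apply the Farkas lemma to it, and build an unsolvable system from the multipliers. The later treatments known to us ([2, Theorem 2.24], [3], [4]) also rest on the Farkas lemma. So does the related result of Ben-Tal and Nemirovski [1] on rowwise convex uncertainty, proved under a boundedness assumption by averaging rows with the multipliers as weights.

Once the Farkas lemma is granted, such arguments can be reduced to a few lines, because that lemma carries the difficulty (see Remark 2). Our simplification is to do without it, and without the doubling of variables and the passage from multipliers to a matrix. In their place we use one observation: if an interval matrix is cut in two and each part admits a common solution, then so does the whole. Repeated cutting then leads to a single unsolvable system. The only fact needed about ordinary linear inequalities is a classical limit statement, which we prove in a few lines. A different choice of cuts gives the special form of the unsolvable system found in [9].

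## 2 The results

We write $A_{.j}$ for the $j$-th column of $A$, and $e$ for a vector of ones. We begin with the classical fact.

**Proposition 1.** *If a finite system $Cx\le c+\varepsilon e$ is solvable for each $\varepsilon>0$, then $Cx\le c$ is solvable.*

*Proof.* Let $x_\varepsilon$ be the solution of least Euclidean norm, and let $J$ be the set of rows that it satisfies with equality. The other rows hold throughout a neighbourhood of $x_\varepsilon$. Hence $x_\varepsilon$ minimizes the norm locally, and so globally, on the affine set $C_Jx=c_J+\varepsilon e$. Thus

$$x_\varepsilon=C_J^{+}(c_J+\varepsilon e),$$

where $C_J^+$ is the pseudoinverse (and $x_\varepsilon=0$ if $J=\emptyset$). One of the finitely many sets $J$ occurs for a sequence of values $\varepsilon\to0$. Along this sequence $x_\varepsilon$ converges, by the formula, and the limit solves $Cx\le c$. ∎

Given $d\in\mathbb R^m$, call an interval matrix $B=\{A;\ L\le A\le U\}$ *good* if some $x$ satisfies $Ax<d$ for all $A\in B$, and *bad* otherwise. To *cut* column $j$ of $B$ at a vector $h$, where $L_{.j}\le h\le U_{.j}$, is to form the two interval matrices

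$$B^-=\{A\in B;\ A_{.j}\le h\},\qquad B^+=\{A\in B;\ A_{.j}\ge h\}.$$

These need not cover $B$. Nevertheless:

**Proposition 2.** *If $B^-$ and $B^+$ are good, then $B$ is good.*

*Proof.* Let $x$ work for $B^-$ and $x'$ for $B^+$. For $A\in B$, let $A(v)$ denote $A$ with its $j$-th column replaced by $v$.

- If $x_j\le0$, then $Ax\le A(L_{.j})x<d$ for all $A\in B$.
- If $x'_j\ge0$, then $Ax'\le A(U_{.j})x'<d$ for all $A\in B$.
- Otherwise some point $z$ of the segment joining $x$ and $x'$ has $z_j=0$. Then $Az=A(h)z<d$ for all $A\in B$, since $A(h)$ lies in both $B^-$ and $B^+$. ∎

The main result now follows by bisection.

**Theorem 1** (Rohn and Kreslová [9]). *Weak and strong solvability of (1) are equivalent.*

*Proof.* Strong solvability clearly implies weak solvability. Suppose that (1) is not strongly solvable. The box $A^I$ is the convex hull of its vertices, so the finite system

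$$Ax\le\underline b\quad\text{for all vertices } A \text{ of } A^I$$

has no solution. By Proposition 1, it still has none when $\underline b$ is replaced by $d=\underline b+\varepsilon e$ for a suitable $\varepsilon>0$. For this $d$, the interval matrix $A^I$ is bad.

Cut the columns $1,\dots,n,1,\dots,n,\dots$ in turn at their current midpoints, each time keeping a bad part, as Proposition 2 allows. All widths are halved in every $n$ steps, so these nested bad interval matrices shrink to a matrix $A_0\in A^I$.

If some $x$ satisfied $A_0x\le\underline b$, then $Ax<d$ would hold for all $A$ near $A_0$, and some member of the sequence would be good. Hence $A_0x\le\underline b$ is unsolvable, and (1) is not weakly solvable. ∎

The freedom to choose $h$ also yields the second theorem of [9].

**Theorem 2** (Rohn and Kreslová [9]). *If (1) is not strongly solvable, then $A_0x\le\underline b$ is unsolvable for some $A_0\in A^I$ in which every column $j$ has an index $i_j\in\{1,\dots,m\}$ with*

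$$(A_0)_{ij}=\underline A_{ij}\ \text{ for } i<i_j,\qquad (A_0)_{ij}=\overline A_{ij}\ \text{ for } i>i_j. \tag{2}$$

*Proof.* Let $\gamma_j(t)$, $0\le t\le1$, be a continuous path from $\underline A_{.j}$ to $\overline A_{.j}$ that raises the entries to their upper bounds one at a time, in the order $m,\dots,1$. It is nondecreasing, and all its points have the form (2).

Repeat the preceding proof, but cut a column with current bounds $\gamma_j(s)$, $\gamma_j(t)$ at $\gamma_j(\frac{s+t}{2})$, starting from $s=0$, $t=1$. The parameter intervals of column $j$ shrink to a point $t_j$. Hence the bad interval matrices shrink to the matrix $A_0$ with columns $\gamma_j(t_j)$, and $A_0x\le\underline b$ is unsolvable as before. ∎

## 3 Concluding remarks

The proofs above do not depend on the following comments.

1. Proposition 1 is a form of the closedness of finitely generated cones, and its proof is a standard active-set argument. The geometric proof of the Farkas lemma consists of this closedness followed by a separation step (see Kager [5]); we use only the first part. Combining two solutions so that a quantity of opposite signs vanishes is an old device, used for instance by Rohn [8] for linear equations. Our approach is also close in spirit to proofs of minimax theorems that replace separation by connectedness, an idea due to Wu (see [6], [7]). We have not found Proposition 2, or the resulting proofs of Theorems 1 and 2, in the literature.

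2. The Farkas lemma, which the earlier proofs assume, comes out here as a consequence. Let $Cx\le c$ be unsolvable and let $M>0$. Consider the system
$$y\ge0,\qquad C^Ty=w,\qquad a^Tw+c^Ty\le-1$$
in the unknowns $y,w$, with interval data $-Me\le a\le Me$ and with each equation read as two inequalities. For each $a$, the vector $x=-a$ violates some row $i$ of $Cx\le c$, so a large multiple $y$ of the $i$-th unit vector gives a solution. By Theorem 1, some $y\ge0$ satisfies $M\|C^Ty\|_1+c^Ty\le-1$. After scaling, $c^Ty=-1$ and $\|C^Ty\|_1\le1/M$. Since $M$ is arbitrary, Proposition 1 gives $y\ge0$ with $C^Ty=0$ and $c^Ty\le-1$.

3. For strict inequalities Proposition 1 is not needed. Moreover, the vector produced in Proposition 2 always lies on the segment joining $x$ and $x'$. The bisection therefore proves the following for every $d\in\mathbb R^m$ and every convex set $X\subseteq\mathbb R^n$, not necessarily closed or bounded: if $Ax<d$ has a solution in $X$ for each $A\in A^I$, then one $x\in X$ satisfies $Ax<d$ for all $A\in A^I$.
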